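\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hOPT}{\widehat{\mathrm{OPT}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\plus}{\mathbf{+1}}
\newcommand{\minus}{\mathbf{-1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Cost of Equal Opportunity at Every Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
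\maketitle

\begin{abstract}
A learner classifies individuals one at a time and sees the outcome only for those it accepts. With probability $1-\delta$, it must keep the false positive rates of two groups within $\gamma$ of each other in all $T$ rounds. Bechavod, Ligett, Roth, Waggoner and Wu showed that the worst-case regret for $\gamma=T^{-\alpha}$ is about $T^{2\alpha}$. We ask what the requirement costs on a given population, and determine the optimal regret with its leading constant on every non-degenerate distribution. The constant is the value of a deterministic optimal control problem, which describes how fast a classifier can be phased in while collecting the evidence that it is fair. One algorithm attains it on all these distributions, and an algorithm tailored to the distribution does no better. It follows that, when fairness has a price in accuracy, the $T^{2\alpha}$ tradeoff ends at $\alpha=1/3$: past a sharp threshold, regret to the best exactly fair policy is negative. It also follows that any bounded number of updates to the set of approved policies loses an unbounded factor, and that equalizing false negatives can cost three times as much as equalizing false positives on a symmetric population.
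\end{abstract}

\section{Introduction}

Suppose a lender has found a good scoring rule and is required to keep the error rates of two groups nearly equal at all times. Evidence that the rule meets this requirement comes only from loans that are granted, and those loans must themselves be granted by rules that meet it. So the lender cannot simply switch the rule on. It can start from a lottery, which is fair on every population, and give the rule more weight as evidence accumulates. The weight it chooses today determines whose outcomes it sees, and hence the weight it may choose tomorrow.

Bechavod, Ligett, Roth, Waggoner and Wu \cite{BLRWW} introduced a model of this situation and found the worst-case exponent of its regret. Their algorithm accepts everyone until it can approve a set of fair policies, and then learns within that set. Their lower bound uses a pair of distributions constructed for the horizon. These results do not say what a particular lender has to pay, or whether a gradual introduction would be cheaper. We ask: \emph{on a given population, what is the cheapest way to phase in a classifier while staying fair at every round, and what does it cost?}

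\subsection{Our Model and Results}

We use the model of \cite{BLRWW}. Examples $(x,y)$ are drawn independently from an unknown distribution $\D$. Here $x=(\hat x,a)$ consists of a feature vector in a Euclidean space and a group $a\in\{\pm1\}$, and $y\in\{\pm1\}$ is a label. The hypothesis class $\cH$ is finite. As in the upper bound of \cite{BLRWW}, it contains the constant classifiers $\pm\mathbf 1$ and the classifiers $\pm\ba$, which accept exactly the group $\pm1$. A \emph{policy} is a member of the set $\cP$ of distributions over $\cH$. We write $\pi(x)$ for the probability that $\pi$ accepts $x$, and $L(\pi)$ for its classification error. In round $t$ the learner chooses $\pi_t\in\cP$, sees $x_t$, and classifies it by a draw from $\pi_t$. It sees $y_t$ only if it accepts.

Let $Z=1\{y=-1\}$, and put
\[
q_j=\E[Z1\{a=j\}],\qquad R_j(\pi)=\frac{\E[Z\pi(x)1\{a=j\}]}{q_j},\qquad \Delta(\pi)=R_1(\pi)-R_{-1}(\pi).
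\]
We consider only distributions with $q_1,q_{-1}>0$. The \emph{gap} $\Delta(\pi)$ is the difference in false positive rates. Sections 2--4 apply unchanged to false negative rates, with $Z=1\{y=+1\}$, and to statistical parity, with $Z=1$.

\begin{definition}[Fair learner \cite{BLRWW}]
A learner is \emph{$(\gamma,\delta)$-fair} if, on every distribution, with probability at least $1-\delta$ we have $|\Delta(\pi_t)|\le\gamma$ for all $t\le T$.
\end{definition}

Let $\OPT(z)=\min\{L(\pi):|\Delta(\pi)|\le z\}$ and $\Reg_z=\sum_{t\le T}(L(\pi_t)-\OPT(z))$. For small $z\geq 0$ we have $\OPT(z)=\OPT(0)-\lambda z$, where $\lambda\ge0$ is the marginal price of fairness in accuracy. Thus $\Reg_z=\Reg_\gamma-\lambda(\gamma-z)T$ for $z\le\gamma$ and small $\gamma$, and it suffices to determine $\Reg_\gamma$.

We fix $\cH$ and $\D$ and let $T\to\infty$, with $\gamma$ and $\delta$ depending on $T$ in the range of the tradeoff in \cite{BLRWW}:
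\begin{equation}\label{regime}
\delta\le T^{-1/2},\qquad \gamma\le T^{-1/4},\qquad n:=\frac{2\ln(1/\delta)}{\gamma^2}=o(T).
\end{equation}

\paragraph{An initial approach.}
Exact regret constants for bandits usually come from a static program \cite{LR,GL}: find the cheapest allocation of samples that rules out every harmful alternative distribution. The order of the samples plays no role, and samples from the optimal policy are free. This gives the wrong answer here, because the optimal policy cannot be used until the evidence has been collected. Theorem~\ref{thm:audits} has an example in which the static cost is zero and the true cost is of order $n$.

\paragraph{Our results.}
Measure time $s$ in units of $n$ rounds. A path of exactly fair policies $\pi_s$ accumulates labels $N_s(x)=\int_0^s\pi_u(x)\,du$. Let $V(\pi;s,N)$ be the variance with which the gap of $\pi$ can be estimated from such data; it is given explicitly in \eqref{V}. Define
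\begin{equation}\label{Phi}
\Phi(\kappa)=\inf\left\{\int_0^S\big(L(\pi_s)-\OPT(0)\big)\,ds+\kappa\sqrt{V(\pi_*;S,N_S)}\right\}.
\end{equation}
The infimum is over paths that end at an optimal exactly fair policy $\pi_*$ and keep $V(\pi_s;s,N_s)\le1$ throughout. We prove that the least expected value of $\Reg_\gamma$ over $(\gamma,\delta)$-fair learners is
\[
n\,\Phi(\kappa)+o\big(n\max\{1,\kappa^{2/3}\}\big),\qquad\text{where }\kappa=\lambda\gamma T/n .
\]
The upper bound (Theorem~\ref{thm:upper}) is attained by one algorithm that knows nothing about $\D$. The lower bound (Theorem~\ref{thm:lower}) assumes nothing about the learner's regret on other distributions. Section~\ref{sec:cons} draws three consequences.
\begin{itemize}
\item Let $\gamma=T^{-\alpha}$ and $\delta=1/T$. If $\lambda=0$ or $\alpha\ge1/3$, the optimal regret to the best exactly fair policy is $(2\Phi(0)+o(1))T^{2\alpha}\ln T$. Here $\Phi(0)>0$ unless some optimal policy treats all negative examples alike. If $\lambda>0$, this regret changes sign at a sharp threshold $\gamma\asymp(\ln T/T)^{1/3}$.
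\item A learner that revises its set of approved policies a bounded number of times is not within any universal constant factor of optimal. The algorithm of \cite{BLRWW} revises it once.
\item On a population with symmetric label noise, equalizing false negative rates costs three times as much as equalizing false positive rates, in the limit of small noise.
\end{itemize}

\begin{remark}
Call $\D$ \emph{degenerate} if $\lambda>0$ and some single hypothesis other than $\pm\mathbf 1$ is an optimal exactly fair policy. This requires that hypothesis to have gap exactly zero. On degenerate distributions we show that our bounds match only when $\kappa\to0$. Our fairness guarantee is uniform over distributions, whereas our regret bounds are asymptotic for fixed $\D$ and $\cH$. We do not claim oracle efficiency.
\end{remark}

\subsection{Additional Related Work}

The feedback model is apple tasting \cite{HLL}, and the constraint is equal opportunity \cite{HPS}. Exploration for fair decisions under this feedback is also studied in \cite{Kil,KMC}. After \cite{BLRWW}, the closest work is that of Das, Sharma, Nanavati, Shiragur and Deshpande \cite{Das}. They bound the cost of auditing a given classifier under partial feedback, with a lower bound that matches up to logarithmic factors on a family of instances. Their auditor need not be fair while it collects data, so the question of a path does not arise.

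Constraints that must hold at every round are central to safe bandits \cite{AAT,PGBJ,GCS}, and gradual expansion of a safe region appears in \cite{WWJ,LMB}. Saligrama \cite{Sal} derives lower bounds for safe control from the information available before the controller commits to an action that is unsafe under an alternative model. The first step of our lower bound is a stopped change of measure of this kind, which goes back to \cite{LR}. We apply it to a family of alternatives at once, in order to constrain the learner's entire trajectory. To our knowledge, no earlier work identifies the leading constant of the regret for every-round fairness, or obtains such a constant from a control problem.

Our algorithm uses the augmented inverse-propensity estimator of Robins, Rotnitzky and Zhao \cite{RRZ}, and $V$ is the corresponding efficient variance. The exponent $2/3$ in Corollary~\ref{cor:regimes} comes from the balance between exploration cost and estimation error that is familiar from partial monitoring \cite{CLS}. The recursion in Theorem~\ref{thm:audits} is of the type found in batched bandits \cite{PRCS}.

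\section{Additional Preliminaries}

Unless stated otherwise, constants in asymptotic notation may depend on $\cH$ and $\D$. We write
\[
\ell=\ln(1/\delta),\qquad \kappa=\lambda\gamma T/n,\qquad m=n\max\{1,\kappa^{2/3}\},\qquad b=\sqrt{2\ell/m}.
\]
Then $b=\min\{\gamma,(2\ell/(\lambda T))^{1/3}\}$, and \eqref{regime} gives
\begin{equation}\label{scales}
\delta T\le\sqrt T=o(n),\qquad m=o(T),\qquad \lambda Tb\le m,\qquad \gamma^{3/2}=o(b).
\end{equation}

\paragraph{The fair optimum:}
The function $\cL(z)=\min\{L(\pi):\Delta(\pi)=z\}$ is convex and piecewise linear on $[-1,1]$. Let $\nu$ be its subgradient at $0$ of least absolute value. Then $\lambda=|\nu|$, and
\[
G(\pi):=L(\pi)-\OPT(0)-\nu\Delta(\pi)\ge0\qquad\text{for all }\pi\in\cP .
\]
Let $\cF=\{\pi:\Delta(\pi)=0\}$ and $\cF^*=\{\pi\in\cF:G(\pi)=0\}$. On $\cF$, the function $G$ is the excess error and is at most $1$.

On every distribution, including an empirical one, $\Delta(\pm\ba)=\pm1$. So if $|\Delta(\pi)|\le z+\eta$, mixing in one of $\pm\ba$ with weight at most $\eta$ reduces the absolute gap to at most $z$ and changes the error by at most $\eta$. We call this \emph{correcting} $\pi$.

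\paragraph{The variance of the gap:}
A \emph{cell} is a maximal set of points $x$ on which each hypothesis is constant. Each cell $c$ lies in one group $a$. With $\zeta(x)=\E[Z\mid x]$, define
\[
\psi_\pi(c)=\frac{a\,(\pi(c)-R_a(\pi))}{q_a},\qquad u_c=\E[\zeta^21_c],\qquad v_c=\E[\zeta(1-\zeta)1_c].
\]
The map $\pi\mapsto\psi_\pi$ is linear, it vanishes at $\pm\mathbf 1$ and $\pm\ba$, and $\E[Z\psi_\pi1\{a=j\}]=0$ for each $j$. For $s>0$ and a nonnegative function $N$ on cells, let
\begin{equation}\label{V}
V(\pi;s,N)=\sum_c\left(\frac{\psi_\pi(c)^2u_c}{s}+\frac{\psi_\pi(c)^2v_c}{N(c)}\right),
\end{equation}
where $0/0=0$ and the value $\infty$ is allowed. The first term reflects uncertainty about who arrives, and the second reflects uncertainty about their labels. The function $V$ is convex in $\pi$, nonincreasing in $(s,N)$, and satisfies $V(\pi;\rho s,\rho N)=V(\pi;s,N)/\rho$.

\begin{definition}[Paths and rollouts]
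A \emph{path} consists of a length $S>0$, a measurable map $s\mapsto\pi_s\in\cF$ on $(0,S]$, and a terminal policy $\pi_*\in\cF^*$. With $N_s=\int_0^s\pi_u\,du$, its \emph{$\kappa$-cost} is $\int_0^SG(\pi_s)\,ds+\kappa\sqrt{V(\pi_*;S,N_S)}$. It is a \emph{rollout} if $V(\pi_s;s,N_s)\le1$ for almost every $s$ and $V(\pi_*;S,N_S)\le1$. We let $\Phi(\kappa)$ be the infimum of the $\kappa$-cost over rollouts, as in \eqref{Phi}, and $\Phi_\infty$ the infimum of the $1$-cost over all paths.
\end{definition}

A \emph{schedule} is a path that plays policies $p_1=\plus,p_2,\dots,p_K$ for a time $\theta$ each and has terminal policy $p_{K+1}$. Its \emph{stage variances} are the finite numbers $V_k=V(p_k;(k-1)\theta,\theta\sum_{i<k}p_i)$, for $2\le k\le K+1$. A schedule with all $V_k\le1$ is a rollout. The next two lemmas are proved in Appendix~\ref{app:control}.

\begin{lemma}\label{lem:schedule}
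For every path and $\eta>0$ there is a schedule whose $\kappa$-cost, for every $\kappa\ge0$, exceeds that of the path by at most $\eta$. If the path is a rollout, the schedule has all $V_k\le1$.
\end{lemma}

Let $\sigma^2(\pi)=V(\pi;1,1)=\E[Z\psi_\pi^2]$. The static cost mentioned in the introduction is
\[
\Gamma=\inf\{G(\bar\pi)\,V(\pi_*;1,\bar\pi):\ \bar\pi\in\cF,\ \pi_*\in\cF^*,\ V(\pi_*;1,\bar\pi)<\infty\}.
\]

\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item[(a)] $\Phi$ is finite, concave, nondecreasing and $1$-Lipschitz.
\item[(b)] $\Phi(\kappa)\ge\kappa^{2/3}\Phi_\infty$, and $\Phi(\kappa)/\kappa^{2/3}\to\Phi_\infty=3(\Gamma/4)^{1/3}$ as $\kappa\to\infty$.
\item[(c)] $\Phi(0)\ge\int_0^\infty\min\{G(\pi):\pi\in\cF,\ \sigma^2(\pi)\le s\}\,ds$. Equality holds if all $v_c=0$, as happens for deterministic labels and for statistical parity.
\item[(d)] If some $\pi_*\in\cF^*$ is almost surely constant given $Z=1$, then $\Phi\equiv0$. Otherwise $\Phi(0)>0$.
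\end{enumerate}
\end{lemma}

\paragraph{Standard tools:}
Besides the inequalities of Hoeffding, Bernstein and Kolmogorov, we use three results.
\begin{itemize}
\item \emph{Hoffman's bound} \cite{Hof}. The distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends on the constraint matrix and not on the right-hand side.
\item \emph{Stone's theorem} \cite{Sto}. There is a $[0,1]$-valued regression estimator $\hat\zeta$ such that, on every distribution, $\E(\hat\zeta(x)-\zeta(x))^2\to0$ as the sample size grows.
\item \emph{EXP4} \cite{ACFS}, combined with the reduction from apple tasting to contextual bandits in \cite{BLRWW}. Given $M\geq 2$ policies, it deploys only mixtures of these policies and a fair coin, and has expected regret $O(\sqrt{T\ln M})$ to the best of them.
\end{itemize}

\section{Instance-Optimal Algorithm}

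\begin{theorem}\label{thm:upper}
Assume \eqref{regime}. There is a $(\gamma,\delta)$-fair learner, depending only on $\cH,T,\gamma,\delta$, such that on every distribution
\[
\E\,\Reg_\gamma\le n\Phi(\kappa)+o(m).
\]
\end{theorem}

The learner estimates the control problem from a short pilot and follows its solution. Before each stage, it estimates the gap of the next policy and cancels that estimate using $\pm\ba$. The whole tolerance $\gamma$ is then available to absorb estimation error.

\paragraph{Algorithm.}
Set $\eps=(\ln T)^{-1/4}$, $r=\gamma^{3/4}$, $\chi=\gamma^{7/8}$ and $\ell'=\ln(8/(\eps\delta))=(1+o(1))\ell$. If $T$ is below a threshold depending only on $\cH$, accept everyone. Otherwise do the following until the rounds run out.
\begin{enumerate}
\item \emph{Pilot.} Accept everyone for $2\lceil\eps n\rceil$ rounds. Fit Stone's estimator $\hat\zeta$ on the first half. Let $\hat\E$ be the empirical mean over the second half, and define $\hat q_j,\hat R_j,\hat\Delta,\hat L,\hOPT,\hat\psi$ from it. If $\min_j\hat q_j<\eps$, accept everyone from now on. Otherwise set
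\begin{gather*}
\hat u_c=\big(\hat\E[(Z-(Z-\hat\zeta)^2)1_c]\big)_++\eps,\qquad \hat v_c=\hat\E[(Z-\hat\zeta)^21_c]+\eps,\\
\hat\lambda=\big((\hOPT(0)-\hOPT(\eps))/\eps-\eps\big)_+,
\end{gather*}
and define $\hat V$ by \eqref{V} with $\hat\psi,\hat u,\hat v$.

\item \emph{Plan.} Choose integers $1\le K\le1/\eps$ and $d\ge\eps n$ with $Kd\le T/2$, and policies $p_1=\plus,p_2,\dots,p_{K+1}$, to minimize
\[
\hat J=d\sum_{k\le K}\big(\hat L(p_k)-\hOPT(0)+\eps\big)+\hat\lambda Tw_{K+1}.
\]
The constraints are $\hat L(p_{K+1})\le\hOPT(0)+4\chi$ and, for $2\le k\le K+1$,
\[
\hat\Delta(p_k)=0,\qquad w_k:=\sqrt{2\ell'\,\hat V(p_k;s_k,N^{k})}+\gamma^{3/2}\le(1-\eps)\gamma,
\]
where $s_k=(k-1)d$ and $N^{k}=d\sum_{i<k}p_i$. If there is no feasible plan, accept everyone from now on.

\item \emph{Ramp.} For $z\in[-1,1]$, let $\ba_z$ be the mixture of $\pm\ba$ with gap $z$. In stage $k=1,\dots,K$, deploy $(1-r)p_k+r\ba_{z_k}$ for $d$ rounds, where $z_k$ is $-(1-r)\tilde\Delta_k/r$ clipped to $[-1,1]$. Here $\tilde\Delta_1=0$, and for $2\le k\le K+1$,
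\[
\tilde\Delta_k=\sum_{t\text{ in stages }1,\dots,k-1}\hat\psi_{p_k}(x_t)\left(\frac{\hat\zeta(x_t)}{s_k}+\frac{A_t\,(Z_t-\hat\zeta(x_t))}{(1-r)N^{k}(x_t)}\right).
\]
The indicator $A_t$ equals $1$ if the hypothesis of round $t$ was drawn from the component of weight $1-r$ and accepted $x_t$.

\item \emph{Finish.} Let
\[
\Pi=\{\pi\in\cP:\ \|\pi-p_{K+1}\|_1\le r,\ \ |\tilde\Delta_{K+1}+\hat\Delta(\pi)|\le\gamma-w_{K+1}\}
\]
and $\hat\cH=\{h:\hat L(h)\le\min\hat L+2\chi\}$. If $\Pi$ is empty, or if $\hat\lambda=0$ and no member of $\Pi$ is supported on $\hat\cH$, \emph{fall back}: accept everyone for $\lceil512n/\min_j\hat q_j^2\rceil$ rounds, and replace $\Pi$ by the set of policies whose empirical gap on these rounds lies in $[-\gamma/2,\gamma/2]$ (or by $\{\plus\}$ if that gap is undefined). In either case, run EXP4 on the vertices of $\Pi$.
\end{enumerate}

\paragraph{Analysis.}
There are three steps. We show that the learner is fair, that the value of its plan approaches that of the control problem, and that its regret is bounded by the value of its plan.

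Let $\cE$ be the event that, on the second half of the pilot, the following empirical means are within $\eps\chi/8$ of their expectations given $\hat\zeta$: the error of each hypothesis, the numerator and denominator of each $\hat R_j(h)$, and the means in $\hat u_c$ and $\hat v_c$. By Hoeffding's inequality, each fails with probability at most $2\exp(-\ell\eps^3\gamma^{-1/4}/64)$. Hence $\Pr(\cE^c)\le\delta/4$ for large $T$. On $\cE$, if $\min_j\hat q_j\ge\eps$, then for all policies and all $z\geq 0$,
\begin{equation}\label{pilot}
|q_j/\hat q_j-1|\le\tfrac\chi8,\quad |\hat R_j-R_j|\le\tfrac\chi4,\quad |\hat\Delta-\Delta|\le\chi,\quad|\hat L-L|\le\chi,\quad |\hOPT(z)-\OPT(z)|\le2\chi .
\end{equation}
The last bound follows by correcting an optimizer of either problem.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fairness is Lemma~\ref{lem:fair}. The event $\cE^c$ contributes at most $\delta T=o(n)$ to the expected regret. By Lemma~\ref{lem:regret}, the event $\cE$ contributes at most $\E[\hat J1_\cE]+o(m)$. By Lemma~\ref{lem:plan}, this is at most $n\Phi(\kappa)+o(m)$.
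\end{proof}

\subsection{Step 1: Certifying Each Stage}

In this subsection, constants and the meaning of ``large $T$'' do not depend on $\D$.

\begin{lemma}\label{lem:est}
Condition on a pilot in $\cE$ that leads to a plan, and let $e_k=\Delta(p_k)-\tilde\Delta_k$. With probability at least $1-\delta/4$, we have $|e_k|\le w_k-r\chi$ for all $2\le k\le K+1$. Moreover $\E|e_k|\le w_k/\sqrt{2\ell}+\chi^2$.
\end{lemma}

\begin{proof}
The variables $A_t$ do not depend on the corrections $z_k$. So the triples $(x_t,Z_t,A_t)$ are independent, and $\Pr(A_t=1\mid x_t,Z_t)=(1-r)p_i(x_t)$ in stage $i$. Therefore
\[
\E\tilde\Delta_k=\E[Z\hat\psi_{p_k}]=\sum_{j=\pm1}j\,\frac{q_j}{\hat q_j}\big(R_j(p_k)-\hat R_j(p_k)\big).
\]
By \eqref{pilot} and $\hat\Delta(p_k)=0$, this is within $\chi^2$ of $\Delta(p_k)$. Since $\hat\zeta^2+2\hat\zeta(Z-\hat\zeta)=Z-(Z-\hat\zeta)^2$, the second moments of the summands add up to
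\[
\E\left[\hat\psi_{p_k}^2\left(\frac{Z-(Z-\hat\zeta)^2}{s_k}+\frac{(Z-\hat\zeta)^2}{(1-r)N^k}\right)\right]\le\hat V(p_k;s_k,N^k),
\]
where we used $\eps\chi/8+r/(1-r)\le\eps$. This gives the bound on $\E|e_k|$.

Each summand has absolute value at most $3/(\eps d)\le3/(\eps^2n)$, because $N^k\ge d$. By Bernstein's inequality, with probability at least $1-2e^{-\ell'}=1-\eps\delta/4$,
\[
|e_k|\le\sqrt{2\ell'\,\hat V(p_k;s_k,N^k)}+O(\gamma^2/\eps^2)+\chi^2 .
\]
The last two terms and $r\chi=\gamma^{13/8}$ are all $o(\gamma^{3/2})$. A union bound over the $K\le1/\eps$ estimates finishes the proof.
\end{proof}

\begin{lemma}\label{lem:fair}
The learner is $(\gamma,\delta)$-fair. Given a pilot in $\cE$ and a completed fallback, the new set $\Pi$ contains $\cF$ with probability at least $1-\delta/4$.
\end{lemma}

\begin{proof}
Accepting everyone has gap zero. Assume $\cE$ and the event of Lemma~\ref{lem:est}. Then $|\tilde\Delta_k|\le\chi+\gamma\le r$, so no clipping occurs, and the policy of stage $k\ge2$ has gap $(1-r)e_k\in[-\gamma,\gamma]$. The policy of stage $1$ has gap zero. For $\|\pi-p_{K+1}\|_1\le r$, linearity and \eqref{pilot} give
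\begin{equation}\label{ball}
\big|\Delta(\pi)-\tilde\Delta_{K+1}-\hat\Delta(\pi)-e_{K+1}\big|=\big|(\Delta-\hat\Delta)(\pi-p_{K+1})\big|\le r\chi .
\end{equation}
Hence every member of the original set $\Pi$ has absolute gap at most $\gamma$.

After a fallback, Hoeffding's inequality puts the $2|\cH|$ empirical means that define the new gaps within $\gamma\min_j\hat q_j/32$ of their expectations, except with probability $4|\cH|\delta^2\le\delta/4$. All gaps are then estimated to within $\gamma/4$. So the new $\Pi$ contains $\cF$ and has no member with absolute gap above $\gamma$. Finally, a fair coin has gap zero, so the mixtures deployed by EXP4 are fair. The total failure probability is at most $3\delta/4$.
\end{proof}

\subsection{Step 2: The Value of the Plan}

Now fix $\D$. For large $T$, on $\cE$, we have $\min_j\hat q_j\ge\eps$, and $\hat\cH$ is exactly the set of hypotheses minimizing $L$. Also $\lambda-2\eps\le\hat\lambda\le\lambda$, by \eqref{pilot} and $\OPT(0)-\OPT(\eps)=\lambda\eps$. In particular $\hat\lambda=0$ if and only if $\lambda=0$.

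\begin{lemma}\label{lem:plan}
For large $T$, on $\cE$, a feasible plan exists and $\hat J=O(m)$. Moreover $\E[\hat J1_\cE]\le n\Phi(\kappa)+o(m)$.
\end{lemma}

\begin{proof}
On $\cE$, the numbers $\hat\psi,\hat u,\hat v$ are bounded by a constant. Take $K=1$, take $d=\lceil Cm\rceil$ for a large constant $C$, and let $p_2$ attain $\hOPT(0)$. By \eqref{scales} we have $w_2\le b/2$. So this plan is feasible and has value $O(m+\lambda Tb)=O(m)$.

For the sharper bound, it suffices to treat subsequences on which $\kappa\to\kappa_0\in[0,\infty]$. By Stone's theorem, $\hat u_c\to u_c$ and $\hat v_c\to v_c$ in probability. Fix $\eta>0$.

Suppose $\kappa_0<\infty$. By Lemma~\ref{lem:schedule} and a slight increase of $\theta$, there is a schedule with all $V_k<1$ and $\kappa_0$-cost at most $\Phi(\kappa_0)+\eta$. Correct its policies to have empirical gap zero, and take $d=\lceil\theta n\rceil$. The corrections have weight at most $\chi$, so the terminal policy has $\hat L\le\OPT(0)+2\chi\le\hOPT(0)+4\chi$. In probability, $w_k/\gamma\to\sqrt{V_k}$. Thus the plan is feasible with probability tending to one, and its value divided by $n$ tends in probability to the $\kappa_0$-cost of the schedule. Also $\Phi(\kappa)\to\Phi(\kappa_0)$.

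Suppose $\kappa_0=\infty$. Then $b=o(\gamma)$, and eventually $\lambda Tb=m$. Take a schedule with $1$-cost at most $\Phi_\infty+\eta$, correct it in the same way, and take $d=\lceil\theta m\rceil$. In probability, $w_k/b\to\sqrt{V_k}$. So the plan is feasible with probability tending to one, and its value divided by $m$ tends in probability to the $1$-cost. By Lemma~\ref{lem:Phi}(b), $m\Phi_\infty\le n\Phi(\kappa)$.

In both cases $\hat J\le n\Phi(\kappa)+2\eta m$ with probability tending to one. Since $\hat J=O(m)$ on all of $\cE$, the bound on the expectation follows.
\end{proof}

\subsection{Step 3: Regret Analysis}

\begin{lemma}\label{lem:regret}
Uniformly over pilots in $\cE$, the conditional expectation of $\Reg_\gamma$ is at most $\hat J+o(m)$.
\end{lemma}

\begin{proof}
The pilot costs $O(\eps n)=o(m)$. A round of stage $k$ costs at most
\[
L(p_k)+r-\OPT(\gamma)\le\hat L(p_k)-\hOPT(0)+3\chi+r+\lambda\gamma\le\hat L(p_k)-\hOPT(0)+\eps .
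\]
So the ramp costs at most the first term of $\hat J$. The number of vertices of $\Pi$ is bounded in terms of $|\cH|$, so EXP4 has regret $O(\sqrt T)=o(n)$ to the best member of $\Pi$. The failure events of Lemmas~\ref{lem:est} and~\ref{lem:fair} cost at most $\delta T=o(n)$. It remains to bound the error of the best member of $\Pi$, and the cost of falling back, outside these events.

Write $p,w,e$ for $p_{K+1},w_{K+1},e_{K+1}$. We have $|\Delta(p)|\le\chi$ and $L(p)\le\OPT(0)+7\chi$, and $\cL$ is Lipschitz. By Hoffman's bound, for each $|z|\le\gamma$ there is a policy $\pi^z$ with
\[
\Delta(\pi^z)=z,\qquad L(\pi^z)=\cL(z),\qquad \|\pi^z-p\|_1=O(\chi)\le r .
\]
By \eqref{ball}, $\pi^z\in\Pi$ whenever $|z-e|\le\gamma-w-r\chi$. The right side is at least $\eps\gamma/2$.

Suppose $\lambda>0$. Let $\iota=-\mathrm{sign}(\nu)$ and $z=e+\iota(\gamma-w-r\chi)$. Then $|z|\le\gamma$ and $\pi^z\in\Pi$, so there is no fallback. Moreover
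\[
L(\pi^z)\le\cL(\iota(\gamma-w))+O(|e|+r\chi)=\OPT(\gamma)+\lambda w+O(|e|+r\chi).
\]
Lemma~\ref{lem:est} and $w\ge\gamma^{3/2}$ give $\E|e|+r\chi=o(w)$. The contribution over at most $T$ rounds is therefore at most $(1+o(1))\lambda Tw=\hat\lambda Tw+o(m)$.

Suppose $\lambda=0$. Then $\pi^0$ minimizes $L$ over $\cP$, so it is supported on $\hat\cH$. A fallback therefore requires $|e|>\eps\gamma/2$. By Markov's inequality and Lemma~\ref{lem:est}, this has probability $O(1/(\eps\sqrt\ell))+o(1)=o(1)$. A fallback takes $O(n)$ rounds, so its expected cost is $o(n)$. With or without it, the final set $\Pi$ contains a minimizer of $L$.
\end{proof}

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Assume \eqref{regime}. On every distribution, every $(\gamma,\delta)$-fair learner has $\E\,\Reg_\gamma\ge n\Phi(0)-o(n)$. If the distribution is not degenerate, then
\[
\E\,\Reg_\gamma\ge n\Phi(\kappa)-o(m).
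\]
\end{theorem}

We first show that a fair learner deploys a policy only when the efficient confidence interval for its gap nearly fits inside $[-\gamma,\gamma]$. We then turn the learner's own trajectory into a rollout.

For use in Section~\ref{sec:cons}, we let the learner announce a compact \emph{approved set} $\Pi_t\ni\pi_t$ before round $t$. On every distribution, with probability at least $1-\delta$, all members of all approved sets must have absolute gap at most $\gamma$. An ordinary fair learner can announce $\Pi_t=\{\pi_t\}$. Let $M_t=\sum_{i\le t}\pi_i$, viewed as a function on cells.

\begin{lemma}\label{lem:cert}
Fix $\eta\in(0,1/10)$ and a sequence $m'\ge n$, and put $b'=\sqrt{2\ell/m'}$ and
\[
W_t(\pi)=\sqrt{2\ell\,V(\pi;\ \eta m'+t-1,\ \eta m'+M_{t-1})}.
\]
With probability $1-o(1)$, for all $t\le T$ and all $\pi\in\Pi_t$,
\[
|\Delta(\pi)|\le\gamma\qquad\text{and}\qquad(1-\eta)W_t(\pi)\le\gamma-|\Delta(\pi)|+\eta b' .
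\]
\end{lemma}

\begin{proof}
\emph{The alternatives.} Let $q=\min_jq_j$. Let $\mathcal K$ be the set of pairs $(f,g)$ of functions on cells, bounded by $1/(q\eta^2)$ in absolute value, with $\E[\zeta f]=0$. For large $T$, each pair defines a distribution $\D'$ whose density with respect to $\D$ is
\[
\big(1+b'\zeta(x)f(x)\big)\big(1+b'(Z-\zeta(x))g(x)\big).
\]
The first factor changes the law of $x$, and the second changes the law of $y$ given $x$. Use primes for quantities under $\D'$. We have $\Delta'(\pi)-\Delta(\pi)=\sum_j(q_j/q_j')\,\E'[Z\psi_\pi1\{a=j\}]$ and $q'_j=q_j+O(b')$. Hence, uniformly in $\pi$,
\begin{equation}\label{shift}
\Delta'(\pi)=\Delta(\pi)+b'\sum_c\psi_\pi(c)(u_cf_c+v_cg_c)+O(b'^2).
\end{equation}
Define $I_t=\frac{b'^2}{2}\sum_c\big(t\,u_cf_c^2+M_t(c)v_cg_c^2\big)$. This is nondecreasing in $t$ and is determined before $x_t$ is drawn.

\emph{One alternative.} We claim that, for a fixed pair, with probability $1-o(1)$ under $\D$ the following holds for all $t$:
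\begin{equation}\label{one}
I_{t-1}\le(1-\eta)\ell\quad\Longrightarrow\quad|\Delta'(\pi)|\le\gamma\ \text{ for all }\pi\in\Pi_t .
\end{equation}
Let $\Lambda_t$ be the log-likelihood ratio of $\D$ to $\D'$ for the history through round $t$. Its increment is
\[
-\ln\big(1+b'\zeta(x_t)f(x_t)\big)-1\{x_t\text{ accepted}\}\ln\big(1+b'(Z_t-\zeta(x_t))g(x_t)\big).
\]
In the expansion $-\ln(1+z)=-z+\frac{z^2}{2}(1+O(|z|))$, both linear terms have conditional mean zero. So the increment has conditional mean $(1+O(b'))(I_t-I_{t-1})$ and conditional second moment $O(I_t-I_{t-1})$. The centered increments, summed over the rounds with $I_t\le\ell$, form a martingale of variance $O(\ell)$. By Kolmogorov's inequality, it stays below $\eta\ell/4$ except with probability $O(1/(\eta^2\ell))=o(1)$. When it does, $\Lambda_t\le(1-\eta/2)\ell$ for every $t$ with $I_t\le(1-\eta)\ell$.

Let $\tau$ be the first round whose approved set contains a policy with $|\Delta'(\pi)|>\gamma$. The learner is fair on $\D'$, so
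\[
\Pr\nolimits_\D\big(\tau\le T,\ \Lambda_{\tau-1}\le(1-\eta/2)\ell\big)\le e^{(1-\eta/2)\ell}\Pr\nolimits_{\D'}(\tau\le T)\le\delta^{\eta/2}=o(1).
\]
If \eqref{one} fails, then $\tau\le T$ and $I_{\tau-1}\le(1-\eta)\ell$. This proves the claim.

\emph{All alternatives.} There is a finite set $\Xi\subset\mathcal K$, independent of $T$, with the following property. Every $(f,g)\in\mathcal K$ is within $\eta q/2$, in the maximum norm, of some $(\bar f,\bar g)\in\Xi$ with $\sum_cu_c\bar f_c^2\le\sum_cu_cf_c^2$ and $|\bar g_c|\le|g_c|$ for all $c$. To construct it, round $g$ toward zero on a grid. Cover the admissible functions $f$ by finitely many compact sets of small diameter, and take a minimizer of $\sum_cu_cf_c^2$ in each. Replacing a pair by its approximation does not increase any $I_t$, and changes the sum in \eqref{shift} by at most $\eta/2$.

With probability $1-o(1)$, \eqref{one} holds for all pairs in $\Xi$ and all approved policies have $|\Delta(\pi)|\le\gamma$. Assume this, and fix $t$ and $\pi\in\Pi_t$. Put
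\[
s=\eta+(t-1)/m',\qquad N=\eta+M_{t-1}/m',\qquad \bar W=\sqrt{V(\pi;s,N)}=W_t(\pi)/b' .
\]
If $\bar W<\eta$, there is nothing more to prove. Otherwise take
\[
f=\pm\frac{(1-\eta)\psi_\pi}{s\bar W},\qquad g=\pm\frac{(1-\eta)\psi_\pi}{N\bar W},
\]
with the sign of $\Delta(\pi)$, or either sign if it is zero. This pair lies in $\mathcal K$, it has $I_{t-1}\le(1-\eta)^2\ell$, and the sum in \eqref{shift} equals $\pm(1-\eta)\bar W$. Applying \eqref{one} to its approximation in $\Xi$ gives
\[
\gamma\ge|\Delta(\pi)|+(1-\eta)W_t(\pi)-\eta b'/2-O(b'^2).
\]
Since $b'\le\gamma\to0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\lambda=0$, then $\kappa=0$. If $\cF^*$ contains a constant classifier, then $\Phi\equiv0$. In both situations the second claim follows from the first. We therefore treat the following two cases, with one argument.

\emph{Case A: the second claim, when $\lambda>0$ and $\cF^*$ contains no single hypothesis.} Every hypothesis in the support of a member of $\cF^*$ has $G=0$, and so must have a nonzero gap. These gaps average to zero. Hence there are $h^+,h^-$ with $G(h^\pm)=0$ and $\Delta(h^+)>0>\Delta(h^-)$. Put $T'=T$, $m'=m$ and $\kappa'=\kappa$.

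\emph{Case B: the first claim, for any distribution.} Put $h^\pm=\pm\ba$, $T'=\min\{T,\lceil n/\sqrt\gamma\rceil\}$, $m'=n$ and $\kappa'=0$.

In both cases $m'=o(T')$, and $n\Phi(\kappa')=O(m')$ by Lemma~\ref{lem:Phi}. Fix $\eta$, and consider a run on which the conclusion of Lemma~\ref{lem:cert} holds. Write $\mu_t=\gamma-|\Delta(\pi_t)|\ge0$. Then
\begin{equation}\label{decomp}
\Reg_\gamma=\sum_t\big(G(\pi_t)+\nu\Delta(\pi_t)+\lambda\gamma\big)\ge\sum_tG(\pi_t)+\lambda\sum_t\mu_t .
\end{equation}
We show that $\Reg_\gamma\ge n\Phi(\kappa')-O(\eta m')$ on this run, for large $T$. We may assume that $\Reg_\gamma\le n\Phi(\kappa')$. All estimates below are uniform over such runs.

For $t\le T'$, mix $\pi_t$ with $h^+$ or $h^-$, with weight $O(\gamma)$, to obtain $\tilde\pi_t\in\cF$. Then $\tilde\pi_t(c)\ge(1-O(\gamma))\pi_t(c)$ for every cell, and
\[
\sum_{t\le T'}G(\tilde\pi_t)\le\sum_tG(\pi_t)+o(m')=O(m').
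\]
In Case A this holds because $G(h^\pm)=0$, and in Case B because $\gamma T'=o(n)$.

Consequently, all but $o(T')$ of the rounds $t\le T'$ satisfy $G(\tilde\pi_t)\le\sqrt{m'/T'}$. Among those that do, let $t^*$ minimize $\mu_t$. Then $T'\mu_{t^*}\le(1+o(1))\sum_t\mu_t$. By compactness, some $\pi_*\in\cF^*$ is within $o(1)$ of $\tilde\pi_{t^*}$. Each $W_t$ is a seminorm in $\pi$ with Lipschitz constant $O(b'/\sqrt\eta)$. So for large $T$,
\begin{equation}\label{widths}
(1-\eta)W_t(\tilde\pi_t)\le\mu_t+2\eta b'\quad(t\le T'),\qquad (1-\eta)W_{t^*}(\pi_*)\le\mu_{t^*}+2\eta b' .
\end{equation}

Let $\rho=(1+3\eta)^2/(1-\eta)^2$. Consider the path that plays $\plus$ for time $\rho\eta m'/n$, then plays $\tilde\pi_1,\dots,\tilde\pi_{t^*-1}$ for time $\rho/n$ each, and has terminal policy $\pi_*$. Once the pieces preceding $\tilde\pi_t$ are complete, we have
\[
s\ge\frac\rho n(\eta m'+t-1),\qquad N_s\ge(1-O(\gamma))\frac\rho n(\eta m'+M_{t-1}).
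\]
Hence $\sqrt{V(\pi;s,N_s)}\le(1+O(\gamma))W_t(\pi)/(\gamma\sqrt\rho)$ for every $\pi$. For $\pi=\tilde\pi_t$, and for $\pi=\pi_*$ when $t=t^*$, \eqref{widths} bounds this by
\[
\frac{\mu_t+2\eta b'}{(1+2\eta)\gamma}\le1 .
\]
So the path is a rollout, and
\[
n\Phi(\kappa')\le\rho\Big(\eta m'+\sum_tG(\pi_t)+o(m')\Big)+\frac{n\kappa'}{\gamma}(\mu_{t^*}+2\eta b').
\]
The last term vanishes in Case B. In Case A we have $n\kappa'/\gamma=\lambda T$, so by \eqref{scales} it is at most $(1+o(1))\lambda\sum_t\mu_t+2\eta m$. By \eqref{decomp}, $n\Phi(\kappa')\le\rho\,\Reg_\gamma+O(\eta m')$. As $\rho=1+O(\eta)$, this gives the claimed bound on the run.

Such runs have probability $1-o(1)$. On every other run on which the learner is fair, $\Reg_\gamma\ge0$. The remaining runs contribute at least $-\delta T=-o(n)$ to the expectation. Let $T\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Consequences}\label{sec:cons}

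Let $\Reg_z^*$ be the infimum of $\E\,\Reg_z$ over $(\gamma,\delta)$-fair learners.

\begin{corollary}\label{cor:regimes}
Let $\D$ be non-degenerate with $\Phi(0)>0$, and let $\delta=1/T$.
\begin{enumerate}
\item[(a)] Let $\gamma=T^{-\alpha}$ with $1/4\le\alpha<1/2$. If $\lambda=0$ or $\alpha\ge1/3$, then both $\Reg^*_0$ and $\Reg^*_\gamma$ equal $(2\Phi(0)+o(1))\,T^{2\alpha}\ln T$.
\item[(b)] Let $\gamma=T^{-\alpha}$ with $1/4\le\alpha<1/3$. If $\lambda>0$, then
\[
\Reg_0^*=-(\lambda+o(1))\,T^{1-\alpha},\qquad\Reg^*_\gamma=\big(3(\Gamma\lambda^2/2)^{1/3}+o(1)\big)\,T^{2/3}(\ln T)^{1/3}.
\]
\item[(c)] The equation $\Phi(\kappa)=\kappa$ has a unique solution $\kappa^*>0$. Let $\lambda>0$ and $\gamma=(2\kappa\ln T/(\lambda T))^{1/3}$, with $\kappa>0$ fixed. Then $\Reg_0^*/n\to\Phi(\kappa)-\kappa$, which is positive for $\kappa<\kappa^*$ and negative for $\kappa>\kappa^*$.
\end{enumerate}
\end{corollary}

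\begin{proof}
Theorems~\ref{thm:upper} and~\ref{thm:lower} give $\Reg^*_\gamma=n\Phi(\kappa)+o(m)$, and $\Reg^*_0=\Reg^*_\gamma-\kappa n$. In (a), $\kappa\to0$ and $\Phi$ is continuous. In (b), $\kappa\to\infty$ and $m=(2\ell)^{1/3}(\lambda T)^{2/3}$, so Lemma~\ref{lem:Phi}(b) applies. In (c), the function $\Phi(\kappa)-\kappa$ is concave, positive at $0$, and tends to $-\infty$.
\end{proof}

Part (b) is consistent with the lower bound of \cite{BLRWW}, since in their hard instances the most accurate hypothesis is exactly fair. When fairness has a price, the learner can use its tolerance to beat the best exactly fair policy, and (c) identifies the point at which this gain repays the cost of the rollout.

The constant $\Gamma$ in (b) is positive, for example, if $\cF^*=\{\pi_*\}$, $R_1(\pi_*)>0$, and $\pi_*$ always rejects some cell $c$ with $v_c>0$. Indeed, Hoffman's bound then gives $G(\bar\pi)=\Omega(\bar\pi(c))$ on $\cF$, while $V(\pi_*;1,\bar\pi)=\Omega(1/\bar\pi(c))$.

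In the remaining results, $\hat x\in\{0,1\}$ and $a$ are independent and uniform, and the law of $y$ given $x$ depends only on $\hat x$. The class is $\cH=\{\pm\mathbf1,\pm\ba,h\}$, where $h$ accepts exactly when $\hat x=1$. The proofs are in Appendix~\ref{app:cons}.

\begin{theorem}\label{thm:audits}
Assume \eqref{regime}. For every integer $k\ge0$ and every $Q\ge1$, there is such a distribution, with $\lambda=\Gamma=0<\Phi(0)$, on which every fair learner that changes its approved set at most $k$ times has $\E\,\Reg_\gamma\ge(Q-o(1))\,\Reg_\gamma^*$.
\end{theorem}

\begin{proposition}\label{prop:three}
Let $y$ be the label given by $h$, flipped independently with probability $\xi$. Then $\lambda=0$ for $\xi<1/2$. As $\xi\to0$, we have $\Phi(0)\sim4\xi/3$ for false positive rates and $\Phi(0)\sim4\xi$ for false negative rates.
\end{proposition}

The two constraints have the same value of $\sigma^2(h)$, so the factor of three is due to the feedback. The false positives of $h$ occur among the people it accepts, and its weight can grow like $\sqrt s$ without slowing their observation. Its false negatives occur among the people it rejects, and each of those labels must be bought by departing from $h$.

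\appendix

\section{Missing Proofs for Section 2}\label{app:control}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Choose an integer $J$ with $\theta=S/J\le\eta$. Let $p_1=\plus$ and $p_{J+2}=\pi_*$. For $1\le k\le J$, let $p_{k+1}$ be the average of $\pi_s$ over $((k-1)\theta,k\theta]$. Since $G$ is affine, the running cost increases by $\theta G(\plus)\le\eta$. The terminal variance is $V(\pi_*;S+\theta,N_S+\theta)\le V(\pi_*;S,N_S)$.

For $s\in((k-1)\theta,k\theta]$ we have $\theta\sum_{i\le k}p_i=\theta+N_{(k-1)\theta}\ge N_s$. If the path is a rollout, it follows that $V(\pi_s;k\theta,\theta\sum_{i\le k}p_i)\le1$ for almost all such $s$. Convexity in the policy gives $V_{k+1}\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
(a) Playing $\plus$ for long enough gives a rollout. The function $\Phi$ is an infimum of nonnegative affine functions with slopes in $[0,1]$.

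(b) Stretching time by a factor $\kappa^{2/3}$ turns a path of $1$-cost $C$ into a path of $\kappa$-cost $\kappa^{2/3}C$. This is a bijection on paths, which proves the inequality. A stretched schedule is a rollout for all large $\kappa$, because its stage variances are divided by $\kappa^{2/3}$. With Lemma~\ref{lem:schedule}, this proves the limit. Finally, a path with average policy $\bar\pi$ has $1$-cost $SG(\bar\pi)+\sqrt{V(\pi_*;1,\bar\pi)/S}$. The infimum over $S>0$ is $3\big(G(\bar\pi)V(\pi_*;1,\bar\pi)/4\big)^{1/3}$.

(c) Let $\varphi(s)$ be the integrand. It is nonincreasing and eventually zero. Since $N_s\le s$, we have $V(\pi;s,N_s)\ge\sigma^2(\pi)/s$. Hence a rollout has $G(\pi_s)\ge\varphi(s)$ for almost all $s\le S$, and its terminal constraint gives $\varphi(s)=0$ for $s\ge S$. This proves the inequality. If all $v_c=0$, then $V(\pi;s,N)=\sigma^2(\pi)/s$. Take the schedule in which $p_{k+1}$ attains $\varphi(k\theta)$, ending when this value is zero. It is a rollout with $0$-cost at most $\theta+\int_0^\infty\varphi$. Let $\theta\to0$.

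(d) For $\pi\in\cF$, we have $\sigma^2(\pi)=0$ if and only if $\pi(x)$ is almost surely constant given $Z=1$. If this holds for some $\pi_*\in\cF^*$, then $V(\pi_*;\cdot,\cdot)=0$, and an arbitrarily short stretch of $\plus$ followed by $\pi_*$ is a rollout. Otherwise $\min_{\cF^*}\sigma^2>0$, and by compactness $\varphi(s)>0$ for all smaller $s$. Apply (c).
\end{proof}

\section{Missing Proofs for Section~\ref{sec:cons}}\label{app:cons}

In both examples, $h$ has gap zero and is the unique minimizer of $L$. So $\lambda=0$ and $\cF^*=\{h\}$. A policy with weight $\omega$ on $h$ has $\psi_\pi=\omega\psi_h$. Let $U=\sum_c\psi_h(c)^2u_c$, and let $C_i$ be the sum of $\psi_h(c)^2v_c$ over the two cells with $\hat x=i$. Members of $\cF$ put equal weight on $\pm\ba$, so along a path $N_s$ depends only on $\hat x$, and
\[
V(\pi_s;s,N_s)=\omega_s^2\left(\frac Us+\frac{C_1}{N_s(1)}+\frac{C_0}{N_s(0)}\right).
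\]

\begin{proof}[Proof of Theorem~\ref{thm:audits}]
Let $\Pr(y=+1\mid\hat x=0)=0$ and $\Pr(y=+1\mid\hat x=1)=\frac12+\xi$, and consider false positive rates. Then $G(\minus)=\xi$, while $\plus$ and $\pm\ba$ have $G\ge1/4$. Also $C_0=0$, so taking $\bar\pi=h$ shows that $\Gamma=0$. As $\xi\to0$, we have $q_j\to3/8$, $R_j(h)\to1/3$, $U\to64/81$ and $C_1\to32/81$. Fix $\xi>0$ so small that
\[
U+2C_1\le2,\qquad\frac{1+\xi}{(1-\xi)\sqrt{C_1}}\le2,\qquad25Q^2\xi^{2^{-k}}\le\frac1{16}.
\]

Let $S=U+2C_1$. Put weight $\omega_s=s/S$ on $h$ and the rest on $\minus$. Then $N_s(1)=s^2/(2S)$ and $V=Us/S^2+2C_1/S\le1$. So $\Phi(0)\le\xi S/2\le\xi$. By Lemma~\ref{lem:Phi}(d), $\Phi(0)>0$.

Now take a learner that changes its approved set at most $k$ times. Consider a run on which Lemma~\ref{lem:cert} holds with $\eta=\xi$ and $m'=n$, and suppose that $\Reg_\gamma\le Q\xi n$. Let $\omega_t$ be the weight of $\pi_t$ on $h$. Then $\sum_t(1-\omega_t)\le Qn$, and the total weight ever placed on $\plus$ and $\pm\ba$ is at most $4Q\xi n$. Put $Y_t=5Q\xi+\frac1n\sum_{i<t}\omega_i$, so that $\xi n+M_{t-1}(c)\le nY_t$ for every cell. If a member of $\Pi_t$ has weight $\omega$ on $h$, the lemma gives $(1-\xi)\gamma\omega\sqrt{C_1/Y_t}\le(1+\xi)\gamma$. Thus $\omega\le2\sqrt{Y_t}$.

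Split the run into at most $k+1$ intervals on which the approved set is constant, and let $y_0,y_1,\dots$ be the values of $Y_t$ at their first rounds. Suppose $y_i\le1/16$. Then $\omega_t\le2\sqrt{y_i}\le1/2$ throughout interval $i$. So this interval has at most $2Qn$ rounds, and
\[
y_{i+1}\le y_i+4Q\sqrt{y_i}\le5Q\sqrt{y_i}.
\]
Since $y_0=5Q\xi$, induction gives $y_i\le25Q^2\xi^{2^{-i}}\le1/16$ for every interval $i\le k$. Hence $T\le2(k+1)Qn$, which contradicts $n=o(T)$.

So $\Reg_\gamma>Q\xi n$ with probability $1-o(1)$. Here $\Reg_\gamma$ is always nonnegative, and $\Reg_\gamma^*\le(\xi+o(1))n$ by Theorem~\ref{thm:upper}. The theorem follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Every hypothesis other than $h$ has error $1/2$. So the $0$-cost of a rollout is $(\frac12-\xi)X$, where $X=\int_0^S(1-\omega_s)\,ds$. Let $B=U+C_1$. We claim that
\[
\max\{B/3,\,C_0\}\le\inf X\le\big(\sqrt{B/3}+\sqrt{C_0}\big)^2 .
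\]
Since $N_s(1)\le s$, a rollout has $\omega_s\le\sqrt{s/B}$ almost everywhere and $S\ge B$. This gives $X\ge B/3$. The terminal constraint gives $C_0\le N_S(0)\le X$.

For the upper bound, fix $\beta\in(0,1)$. Play $\plus$ until time $C_0/\beta$. Afterwards put weight $\omega_s=\min\{1,\sqrt{(1-\beta)s/B}\}$ on $h$ and the rest on $\plus$, and stop once $\omega_s=1$. In this second part, $N_s(1)=s$ and $N_s(0)\ge C_0/\beta$, so $V\le(1-\beta)+\beta=1$. Moreover $X\le C_0/\beta+B/(3(1-\beta))$. Optimizing over $\beta$ proves the claim.

For both constraints, $q_j=1/4$ and $U=16\xi^2(1-\xi)^2$. For false positive rates, $C_1=8\xi(1-\xi)^3$ and $C_0=8\xi^3(1-\xi)$, so $\inf X\sim8\xi/3$. For false negative rates, $C_0$ and $C_1$ are exchanged, so $\inf X\sim8\xi$.
\end{proof}

\end{document}
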